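\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.65cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,microtype,cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Id}{\mathbf I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{A Short Proof of the Criterion for Adaptive Stabilizability\\ of Continuous-Time Markov Jump Linear Stochastic Systems}
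\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-1.5em}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Z.~Guo (2026) on continuous-time Markov jump linear systems with known candidate modes and an exactly observed state. Assume an irreducible mode chain, independent nondegenerate additive Brownian noise, and an observability rank condition that separates the modes. The theorem says that feedback can keep the state bounded in mean square without observing the mode if and only if it can do so with the mode observed, and that this is decided by the usual coupled Riccati equations or, equivalently, by a spectral abscissa. Sufficiency is reduced here to one pathwise estimate over a single control period, and necessity to the limiting direction of an unbounded Riccati flow.
\end{abstract}

\section{Introduction}\label{sec:introduction}

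A Markov jump linear system moves among finitely many linear models according to a Markov chain~\cite{CostaFragosoTodorov2013}. A controller that sees only the state must infer the active model while that model keeps changing. Does this handicap shrink the class of systems that can be stabilized?

When the mode is observed, stabilizability is well understood. The quadratic control problem and the coupled Lyapunov theory were developed in~\cite{JiChizeck1990,FengEtAl1992}. Fang and Loparo~\cite{FangLoparo2002} characterized mean-square stabilizability by coupled algebraic Riccati equations, and Ait Rami and El Ghaoui~\cite{AitRamiElGhaoui1996} treated it by linear matrix inequalities (LMIs).

When the mode is hidden, the answer depends on the time axis. In discrete time, Xue and L.~Guo~\cite{XueGuo2001} found an exact criterion under an identifiability assumption, and it can be more restrictive than the criterion for an observed mode. In continuous time, sufficient conditions were obtained by filtering~\cite{CainesZhang1995,BercuDufourYin2009} and by sampled estimation~\cite{TanZhang2009}. Z.~Guo~\cite{Guo2026} recently proved that hiding the mode does not affect stabilizability, provided that the noise is nondegenerate and independent of the chain, the chain is irreducible, and some common gain makes the modes distinguishable (A1--A3 below).

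The proof in~\cite{Guo2026} is the only one we know. Its controller applies during each period the mode estimated in the previous period, so every gain has to stabilize and to distinguish at once. This calls for a generic perturbation of the gains, a moment formula conditional on the future mode path, a recursion for the second moment on the mismatch event, and an extension of that recursion to times between updates. Necessity and the spectral criterion use the Riccati, LMI and spectral characterizations quoted from~\cite{FangLoparo2002,AitRamiElGhaoui1996}.

We prove the same theorem without these steps and without the quoted characterizations. Two changes make this possible. First, we spend the initial $h^2$ time units of each period of length $h$ on identification, and use the estimate in that same period. Nothing but the state is carried from one period to the next. Along every sample path, a period is then one Euler step of the closed loop with known mode, up to an error that Gronwall's inequality controls. Second, we follow the Riccati differential equation from zero. If it stays bounded, its limit solves the algebraic equations. If not, its limiting direction is a quadratic form whose mean grows under every control. The tools needed are It\^o's product rule, the inequalities of Gronwall and Doob, and elementary facts on differential equations and finite Markov chains.

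Several ideas are borrowed. Periodic adaptive controllers with an estimation phase followed by a control phase appear in the work of Miller and coauthors~\cite{Miller2003,SimardNielsenMiller2019}, and related schemes for switched systems in~\cite{ChengEtAl2005,EisingEtAl2023}. Gains that reveal the mode are called discerning in~\cite{BagliettoBattistelliTesi2014}. The comparison of residuals in Case~2 of our proof comes from~\cite{XueGuo2001} and is also used in~\cite{Guo2026}. Solving algebraic Riccati equations by a monotone limit is classical~\cite{Wonham1968,JiChizeck1990}, as is the passage between Lyapunov inequalities and spectra~\cite{FengEtAl1992,CostaFragosoTodorov2013}. The growing quadratic form is a dual certificate of the kind studied for time-invariant systems in~\cite{BalakrishnanVandenberghe2003}.

Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:results} states the theorem. The whole proof is in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} contains closing comments.

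\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\succeq$, $\succ$ for the usual order and strict order on symmetric matrices. A \emph{tuple} is a list $H=(H_1,\ldots,H_N)$ of real $n\times n$ matrices. Symmetry and order of tuples are understood componentwise, $\|H\|=\max_i\|H_i\|$, and $\Id=(I_n,\ldots,I_n)$.

\section{Model and Preliminaries}\label{sec:model}

The setting is that of~\cite{Guo2026}. The state $x_t\in\R^n$ and the input $u_t\in\R^m$ obey
\begin{equation}\label{eq:model}
 dx_t=(A_{\theta_t}x_t+B_{\theta_t}u_t)\,dt+D\,dW_t,
 \qquad x_0=\xi,\quad\theta_0=i_0.
\end{equation}
Here $W$ is a standard Brownian motion in $\R^r$, and $\theta$ is a right-continuous Markov chain on $\Sset=\{1,\ldots,N\}$ with generator $\Lambda=(\lambda_{ij})$, whose rows sum to zero. The matrices $A_i$, $B_i$, $D$, $\Lambda$ are known, and $\Sigma=DD^\top$. The initial pair $(\xi,i_0)$ is deterministic and is suppressed in the notation $\E$. We denote by $(\mathcal G_t)$ the augmented filtration of $(W,\theta)$.

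\begin{definition}\label{def:admissible}
A feedback is \emph{adaptive} if $u_t$ is a measurable function of $x_{[0,t]}$, and \emph{non-adaptive} if it is allowed to depend on $\theta_{[0,t]}$ as well. It is \emph{admissible} if the following hold from every initial pair: the closed loop has a unique non-explosive strong solution, $u$ is progressively measurable for the augmented filtration of the observed processes, and $\E\int_0^T|u_t|^2\,dt<\infty$ for all finite $T$.
\end{definition}

\begin{definition}\label{def:stabilizability}
We call~\eqref{eq:model} \emph{adaptively} (respectively, \emph{non-adaptively}) \emph{stabilizable} when some admissible feedback of that type gives $\sup_{t\ge0}\E|x_t|^2<\infty$ from every initial pair.
\end{definition}

\section{Main Results}\label{sec:results}

The hypotheses are the three of~\cite{Guo2026}.

\medskip\noindent\textbf{A1.}
$\Sigma\succ0$, and $W$ is independent of $\theta$.

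\medskip\noindent\textbf{A2.}
$\theta$ is an irreducible time-homogeneous chain, unaffected by the control.

\medskip\noindent\textbf{A3.}
For some $L\in\R^{m\times n}$, the matrices $F_i=A_i-B_iL$ satisfy
\begin{equation}\label{eq:rank}
 \rank\begin{pmatrix}
 F_i-F_j\\ (F_i-F_j)F_i\\ \vdots\\ (F_i-F_j)F_i^{n-1}
 \end{pmatrix}=n\qquad\text{whenever }i\ne j.
\end{equation}

By independence, $W$ remains a Brownian motion and $\theta$ a Markov chain relative to $(\mathcal G_t)$. By A2, $\Prob(\theta_t=i)\to\pi_i>0$ as $t\to\infty$, where $\pi$ is the stationary law.

The first algebraic criterion concerns the coupled Riccati equations
\begin{equation}\label{eq:riccati}
 A_i^\top P_i+P_iA_i+\sum_j\lambda_{ij}P_j-P_iB_iB_i^\top P_i+I_n=0,
 \qquad i\in\Sset.
\end{equation}
For the second, given gains $G=(G_1,\ldots,G_N)\in(\R^{m\times n})^N$, put $A_i^G=A_i-B_iG_i$ and
\begin{equation}\label{eq:spectral}
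 \mathscr A(G)=\diag_{i=1}^N\bigl(I_n\otimes A_i^G+A_i^G\otimes I_n\bigr)
 +\Lambda^\top\otimes I_{n^2},
 \qquad s_*=\inf_G s\bigl(\mathscr A(G)\bigr),
\end{equation}
where $s(\cdot)$ is the largest real part of an eigenvalue. The value $s_*=-\infty$ is allowed.

\begin{theorem}\label{thm:main}
Assume A1--A3. Then each of the following conditions implies the other three:
\begin{enumerate}
 \item[\textnormal{(i)}] adaptive stabilizability of~\eqref{eq:model};
 \item[\textnormal{(ii)}] non-adaptive stabilizability of~\eqref{eq:model};
 \item[\textnormal{(iii)}] existence of a symmetric solution $P\succ0$ of~\eqref{eq:riccati};
 \item[\textnormal{(iv)}] $s_*<0$.
\end{enumerate}
If they hold, then for each $\gamma\in(0,-s_*)$ there are an admissible adaptive feedback and a constant $C$ such that, from every initial pair,
\begin{equation}\label{eq:upper}
 \E(|x_t|^2+|u_t|^2)\le C\bigl(e^{-\gamma t}|\xi|^2+1\bigr),\qquad t\ge0.
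\end{equation}
If they fail, then for every admissible feedback and every initial pair,
\begin{equation}\label{eq:lower}
 \liminf_{t\to\infty}\frac{\E|x_t|^2}{t}\ge\lambda_{\min}(\Sigma)\min_i\pi_i>0.
\end{equation}
\end{theorem}

The equivalence is~\cite[Theorem~3.1]{Guo2026}, and that paper obtains~\eqref{eq:upper} for a particular $\gamma>0$. The range of rates in~\eqref{eq:upper} and the bound~\eqref{eq:lower} are by-products of the proof below.

\begin{remark}\label{rem:assumptions}
A3 enters only in Case~2 of the proof of (iv)$\Rightarrow$(i). If the estimate $\widehat\theta_k$ in~\eqref{eq:control} is replaced by the true mode $\theta_{t_k}$, that case never occurs, and the same proof gives (iv)$\Rightarrow$(ii) with an arbitrary $L$. Hence (ii)--(iv) are equivalent under A1 and A2 alone.
\end{remark}

\begin{remark}\label{rem:average}
The time-averaged version~\cite[Remark~3.3]{Guo2026} needs no separate argument. Under A1--A3, either~\eqref{eq:upper} keeps $T^{-1}\E\int_0^T(|x_t|^2+|u_t|^2)\,dt$ bounded for some adaptive feedback, or~\eqref{eq:lower} sends $T^{-1}\E\int_0^T|x_t|^2\,dt$ to infinity for every admissible feedback.
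\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Auxiliary lemmas}

Define linear operators on the space of all tuples by
\[
 (\Lambda H)_i=\sum_j\lambda_{ij}H_j,\qquad
 (\Lop_GH)_i=(A_i^G)^\top H_i+H_iA_i^G+(\Lambda H)_i,
\]
and write $\Lop_0$ for the case $G=0$. When the columns of $H_1,\ldots,H_N$ are stacked into one vector, $\Lop_G$ has matrix $\mathscr A(G)^\top$. Thus $\Lop_G$ and $\mathscr A(G)$ have the same eigenvalues.

The first lemma records two standard instances of Dynkin's formula; compare~\cite[Chapter~3]{CostaFragosoTodorov2013} and~\cite[Lemma~4.1]{Guo2026}.

\begin{lemma}\label{lem:dynkin}
Assume A1--A2. For an admissible feedback and a symmetric tuple $H$,
\begin{equation}\label{eq:dynkin}
 \E[x_t^\top H_{\theta_t}x_t]=\xi^\top H_{i_0}\xi
 +\E\int_0^t\bigl[x_s^\top(\Lop_0H)_{\theta_s}x_s
 +2x_s^\top H_{\theta_s}B_{\theta_s}u_s+\tr(H_{\theta_s}\Sigma)\bigr]ds.
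\end{equation}
If $\dot\Phi_t=A^G_{\theta_t}\Phi_t$ and $\Phi_0=I_n$, then for every tuple $H$,
\begin{equation}\label{eq:semigroup}
 (e^{t\Lop_G}H)_i=\E[\Phi_t^\top H_{\theta_t}\Phi_t\mid\theta_0=i].
\end{equation}
\end{lemma}

\begin{proof}
The process $H_{\theta_t}-\int_0^t(\Lambda H)_{\theta_s}ds$ is a martingale of finite variation, so its covariation with the continuous process $x$ is zero. By It\^o's product rule, $x_t^\top H_{\theta_t}x_t$ minus the integral in~\eqref{eq:dynkin} is a local martingale. By Gronwall's inequality for~\eqref{eq:model}, it is dominated on $[0,T]$ by a constant multiple of the integrable variable
\[
 1+|\xi|^2+\int_0^T|u_s|^2\,ds+\max_{s\le T}|W_s|^2.
\]
It is therefore a martingale, which gives~\eqref{eq:dynkin}.

In the same way, $\Phi_t^\top H_{\theta_t}\Phi_t-\int_0^t\Phi_s^\top(\Lop_GH)_{\theta_s}\Phi_s\,ds$ is a local martingale, and it is bounded on bounded intervals. Denoting the right side of~\eqref{eq:semigroup} by $(\mathcal T_tH)_i$, we get $\mathcal T_tH=H+\int_0^t\mathcal T_s\Lop_GH\,ds$ for all $H$. Hence $\mathcal T_t=e^{t\Lop_G}$.
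\end{proof}

The second lemma is deterministic. It supplies the obstruction used for necessity.

\begin{lemma}\label{lem:alternative}
If~\eqref{eq:riccati} has no solution $P\succ0$, then some symmetric tuple $Q$ satisfies
\begin{equation}\label{eq:certificate}
 Q\succeq0,\qquad\|Q\|=1,\qquad\Lop_0Q\succeq0,\qquad Q_iB_i=0\quad(i\in\Sset).
\end{equation}
\end{lemma}

\begin{proof}
Let $P(t)$, $0\le t<T_*$, be the maximal solution in symmetric tuples of
\begin{equation}\label{eq:flow}
 \dot P_i=(\Lop_0P)_i-P_iB_iB_i^\top P_i+I_n,\qquad P(0)=0.
\end{equation}
Its derivative $R=\dot P$ satisfies $R(0)=\Id$ and $\dot R=\Lop_{G(t)}R$, where $G_i(t)=B_i^\top P_i(t)$. As long as $R\succ0$,
\[
 \frac{d}{dt}\log\det R_i
 =2\tr A_i^{G(t)}+\sum_j\lambda_{ij}\tr(R_i^{-1}R_j)
 \ge2\tr A_i^{G(t)}+n\lambda_{ii}.
\]
The last expression is continuous on $[0,T_*)$, so there is no first time in this interval at which some $\det R_i$ vanishes. Thus $\dot P\succ0$ throughout.

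If $P(t)$ were bounded, then $T_*=\infty$ and $P(t)$ would increase to a positive definite limit. The limit would be an equilibrium of~\eqref{eq:flow}, that is, a solution of~\eqref{eq:riccati}. Hence there is a sequence of times along which $\|P\|\to\infty$ and $P/\|P\|$ converges to some $Q\succeq0$ of norm one. Since $\dot P\succ0$,
\[
 0\preceq P_iB_iB_i^\top P_i\preceq(\Lop_0P)_i+I_n.
\]
Dividing by $\|P\|$ and passing to the limit gives $\Lop_0Q\succeq0$. Dividing by $\|P\|^2$ instead gives $Q_iB_iB_i^\top Q_i=0$, so $Q_iB_i=0$.
\end{proof}

The last lemma puts A3 in the form in which it is used.

\begin{lemma}\label{lem:norm}
Assume A3. For $i\ne j$ and $\delta>0$, the map $z\mapsto\max_{0\le s\le\delta}|e^{F_is}z-e^{F_js}z|$ is a norm on $\R^n$.
\end{lemma}

\begin{proof}
It is a seminorm. If it vanishes at $z$, differentiation at $s=0$ gives $F_i^qz=F_j^qz$ for all $q\ge0$. Then $(F_i-F_j)F_i^qz=F_i^{q+1}z-F_j^{q+1}z=0$, and~\eqref{eq:rank} forces $z=0$.
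\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We follow the cycle (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i), obtaining~\eqref{eq:lower} and~\eqref{eq:upper} on the way.

\medskip\noindent\textbf{(i)$\Rightarrow$(ii).}
A controller that observes the mode is free to ignore it.

\medskip\noindent\textbf{(ii)$\Rightarrow$(iii).}
Suppose that (iii) fails, and take $H=Q$ from Lemma~\ref{lem:alternative} in~\eqref{eq:dynkin}. By~\eqref{eq:certificate}, the control term vanishes and both quadratic terms on the right are nonnegative. So, for every admissible feedback and every initial pair,
\[
 \frac{\E|x_t|^2}{t}\ge\frac{\E[x_t^\top Q_{\theta_t}x_t]}{t}
 \ge\frac1t\int_0^t\E\tr(Q_{\theta_s}\Sigma)\,ds
 \longrightarrow\sum_i\pi_i\tr(Q_i\Sigma).
\]
Since $Q\succeq0$ and $\sum_i\tr Q_i\ge1$, this proves~\eqref{eq:lower}. In particular, (ii) fails.

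\medskip\noindent\textbf{(iii)$\Rightarrow$(iv).}
With $G_i=B_i^\top P_i$, equations~\eqref{eq:riccati} read $(\Lop_GP)_i=-I_n-G_i^\top G_i$, so $\Id\preceq-\Lop_GP$. By~\eqref{eq:semigroup}, $e^{t\Lop_G}$ preserves the order of symmetric tuples. Therefore
\[
 \int_0^Te^{t\Lop_G}\Id\,dt\preceq P-e^{T\Lop_G}P\preceq P,\qquad T\ge0.
\]
Taking traces gives $\int_0^\infty\E[\|\Phi_t\|^2\mid\theta_0=i]\,dt\le\tr P_i$. By~\eqref{eq:semigroup} again, $\|e^{t\Lop_G}H\|$ is integrable over $[0,\infty)$ for every tuple $H$. All eigenvalues of $\Lop_G$ thus have negative real part, and $s_*<0$.

\medskip\noindent\textbf{(iv)$\Rightarrow$(i).}
Fix $\gamma\in(0,-s_*)$ and gains $G$ with $s(\mathscr A(G))<-\gamma$. The integral $X=\int_0^\infty e^{\gamma t}e^{t\Lop_G}\Id\,dt$ converges, is symmetric and positive definite by~\eqref{eq:semigroup}, and satisfies
\begin{equation}\label{eq:lyapunov}
 \Lop_GX=-\gamma X-\Id.
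\end{equation}
The period $h\in(0,1)$ will be chosen at the end. Below, $c$ stands for finite constants that depend only on the system data and on $L$, $G$, $\gamma$, while $c_h$ may depend on $h$ too. Both may change from line to line. Neither depends on time, the initial pair, or the sample path.

\medskip\noindent\textit{Step 1. The two-phase feedback.}
Let $t_k=kh$ for $k\ge0$, take $L$ from A3, and set
\begin{align}
 u_t&=\begin{cases}
 -Lx_t,&t_k\le t<t_k+h^2,\\
 -G_{\widehat\theta_k}x_t,&t_k+h^2\le t<t_{k+1},
 \end{cases}\label{eq:control}\\
 \widehat\theta_k&=\min\argmin_{j\in\Sset}\ \max_{0\le s\le h^2}
 \bigl|x_{t_k+s}-e^{F_js}x_{t_k}\bigr|.\label{eq:estimator}
\end{align}
The index $\widehat\theta_k$ is a Borel function of the state path up to time $t_k+h^2$, so the gain for each phase is known when that phase starts. Within a phase, \eqref{eq:model} is a linear integral equation with bounded coefficients and continuous forcing. Solving it path by path, one phase after another, gives a unique global solution, which is $(\mathcal G_t)$-adapted. The input is right-continuous and adapted to the state filtration, and $|u_t|\le c|x_t|$. The remaining requirement for admissibility, finite energy, will follow from~\eqref{eq:upper}.

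\medskip\noindent\textit{Step 2. One period is an Euler step.}
Fix $k$ and abbreviate
\[
 y_s=x_{t_k+s},\qquad z=y_0,\qquad i=\theta_{t_k},\qquad
 \eta_s=D(W_{t_k+s}-W_{t_k}),\qquad w=\max_{0\le s\le h}|\eta_s|.
\]
Let $J=0$ if $\theta$ is constant on $[t_k,t_{k+1}]$, and $J=1$ otherwise. The drift is at most $c|y_s|$ in norm, so $|y_s-z|\le ch|z|+w+c\int_0^s|y_\tau-z|\,d\tau$ for $s\le h$. Gronwall's inequality yields
\begin{equation}\label{eq:crude}
 \max_{0\le s\le h}|y_s-z|\le c(h|z|+w).
\end{equation}
We claim that the error $\varepsilon=y_h-z-hA_i^Gz$ satisfies, pathwise,
\begin{equation}\label{eq:euler}
 |\varepsilon|\le ch(h+J)|z|+c_hw.
\end{equation}

\textit{Case 1. The mode jumps.}
By~\eqref{eq:crude}, we always have $|\varepsilon|\le c(h|z|+w)$. This is enough when $J=1$.

\textit{Case 2. No jump, and $\widehat\theta_k=j\ne i$.}
On $[0,h^2]$, the residual $\zeta_s=y_s-e^{F_is}z$ solves $\zeta_s=\int_0^sF_i\zeta_\tau\,d\tau+\eta_s$, so $|\zeta_s|\le cw$. By~\eqref{eq:estimator}, the residual of mode $j$ obeys the same bound. Subtracting the two gives
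\[
 \max_{0\le s\le h^2}|e^{F_is}z-e^{F_js}z|\le cw.
\]
All norms on $\R^n$ are equivalent and there are finitely many pairs $(i,j)$, so Lemma~\ref{lem:norm} gives $|z|\le c_hw$. Hence $|\varepsilon|\le c(h|z|+w)\le c_hw$.

\textit{Case 3. No jump, and $\widehat\theta_k=i$.}
The drift is $F_iy_s$ for $s<h^2$ and $A_i^Gy_s$ afterwards. Thus
\[
 \varepsilon=\int_0^{h^2}(F_i-A_i^G)y_s\,ds+\int_0^hA_i^G(y_s-z)\,ds+\eta_h,
\]
and~\eqref{eq:crude} gives $|\varepsilon|\le c(h^2|z|+w)$. This proves~\eqref{eq:euler}.

\medskip\noindent\textit{Step 3. Contraction in mean square.}
Put $i'=\theta_{t_{k+1}}$ and $d=y_h-z=hA_i^Gz+\varepsilon$. Then
\[
 y_h^\top X_{i'}y_h=z^\top X_{i'}z+2h\,z^\top X_iA_i^Gz
 +\bigl[2z^\top X_i\varepsilon+2z^\top(X_{i'}-X_i)d+d^\top X_{i'}d\bigr].
\]
By~\eqref{eq:euler}, \eqref{eq:crude} and $\|X_{i'}-X_i\|\le cJ$, the bracket is at most $ch(h+J)|z|^2+c_h|z|w+cw^2$. Since $c_h|z|w\le h^2|z|^2+(c_h/h)^2w^2$, we arrive at
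\begin{equation}\label{eq:pathwise}
 y_h^\top X_{i'}y_h\le z^\top X_{i'}z+2h\,z^\top X_iA_i^Gz+ch(h+J)|z|^2+c_hw^2.
\end{equation}

We now take expectations. Doob's inequality gives $\E w^2\le4h\tr\Sigma$, so $v_k=\E[z^\top X_iz]$ is finite by~\eqref{eq:crude} and induction on $k$. The pair $(z,i)$ is $\mathcal G_{t_k}$-measurable, and the Markov property gives
\[
 \E[J\mid\mathcal G_{t_k}]=1-e^{\lambda_{ii}h}\le ch,\qquad
 \E[X_{i'}\mid\mathcal G_{t_k}]=(e^{h\Lambda}X)_i\preceq X_i+h(\Lambda X)_i+ch^2I_n.
\]
Hence~\eqref{eq:pathwise} and~\eqref{eq:lyapunov} yield, with a constant $c_0$ independent of $h$,
\begin{align*}
 v_{k+1}&\le v_k+h\,\E[z^\top(\Lop_GX)_iz]+c_0h^2\,\E|z|^2+c_h\\
 &=(1-\gamma h)v_k-h(1-c_0h)\,\E|z|^2+c_h.
\end{align*}
Fix $h\in(0,1)$ with $c_0h\le1$. Then $v_{k+1}\le e^{-\gamma h}v_k+c_h$ for all $k$, and so
\[
 v_k\le e^{-\gamma t_k}\|X\|\,|\xi|^2+\frac{c_h}{1-e^{-\gamma h}}.
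\]
For $t\in[t_k,t_{k+1})$, the bound~\eqref{eq:crude} together with $|u_t|\le c|x_t|$ and $X\succ0$ gives $\E(|x_t|^2+|u_t|^2)\le c(v_k+1)$. As $e^{-\gamma t_k}\le e^\gamma e^{-\gamma t}$, this proves~\eqref{eq:upper}, and with it (i).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under A1--A3, the criterion of~\cite{Guo2026} follows from a dichotomy for the Riccati flow and a comparison of orders of magnitude. Over a period of length $h$, the correct gain lowers the mean Lyapunov function by an amount of order $h|x|^2$. Identification and unnoticed jumps each cost only $O(h^2)|x|^2$. Without a jump, a wrong estimate is possible only when the state is bounded by a multiple of the noise, which costs an additive constant. Our feedback differs from the one in~\cite{Guo2026}, and we do not compare their performance. In particular, the constant in~\eqref{eq:upper} has not been optimized and may be large when the identification phase is short.

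\end{document}
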